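# Sparse super resolution is globally stable and attains the Cramér-Rao lower bound up to the parameter count

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resolution limits are traditionally stated in terms of the smallest distance between point sources. In localisation microscopy the sources are scattered at random, and the relevant question is how dense they may be. We answer this question in every dimension $d$. Suppose that the number of sources is a fixed fraction below $1/(d+1)$ of the number of measured frequencies. We prove that every equally sparse measure which fits the data reproduces nearly all sources, with an error proportional to the misfit and a constant independent of the number of sources. Moreover, at a small constant noise level, a polynomial time estimator attains the Cramér-Rao lower bound for nearly all sources. At and above the fraction $1/(d+1)$, no estimator locates a positive proportion of the sources with an error proportional to the noise. At the critical density in the plane, more than 99% of the sources violate the Rayleigh criterion.

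## 1 Introduction

In sparse super resolution (SR) one observes noisy Fourier coefficients $\hat\mu(k)$, $k\in\mathcal I=\{k\in\mathbb Z^d:\|k\|_2\le n\}$, of a measure
$$\mu=\sum_{j=1}^M\alpha_j\delta_{t_j}$$
on the torus and asks for its weights and nodes. This is the standard model of fluorescent emitters seen through a circular aperture.

Most stability results assume separated nodes, see e.g. [4, 9, 16]. Building on Ferreira Da Costa and Mitra [10], Hockmann [13] showed that the *Cramér-Rao* (CR) lower bound is uniformly controlled once the separation exceeds the Rayleigh limit, which is about $1.22/n$ in the plane. Hockmann and Kunis [14] proved a global counterpart. On the other hand, Chen and Moitra [6] found exponentially ill-conditioned planar configurations at every separation below $\sqrt{4/3}/n$. Results without separation treat clusters of bounded size [2, 8, 17] or a fixed number of sources [20].

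These results do not cover a large field of randomly placed sources. For such a field there is an obvious necessary condition, the parameter count $(d+1)M\le|\mathcal I|$, which appears in [13] as a side assumption. It is much less clear that it suffices. A finite CR bound is a property of the linearised problem and does not exclude distant configurations with almost the same image. Prony-type and subspace methods do exclude them, but they need a kernel of a Toeplitz matrix of size about $2^{-d}|\mathcal I|$, so they stop short of the parameter count when $d\ge2$.

The closest earlier results come from two other areas. The theory of secant varieties gives generic uniqueness from exact polynomial moments up to essentially the parameter count [1, 5, 7], but no stability estimate that is uniform in $M$. In compressed sensing, Wu and Verdú [21] showed that the parameter count is the threshold for bounded noise sensitivity when the sensing matrix is Gaussian or optimised. In SR the sensing operator is fixed and arbitrarily coherent.

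### 1.1 Contributions and outline of the paper

We prove that the parameter count is the exact limit of stable recovery for random sources. Theorem 2.2 establishes Lipschitz stability against all competing measures and involves no noise model. Theorem 2.3 gives a polynomial time estimator whose error is, to leading order, Gaussian with the CR covariance. Theorem 2.4 is a converse for all estimators, biased or not. To our knowledge, stable recovery up to the parameter count was not known in any dimension $d\ge2$. We do not determine the worst-case separation threshold left open in [6, 13].

The theorems are stated in Subsection 2.1. Subsection 2.2 collects auxiliary facts on the linearised problem, and Subsections 2.3 to 2.5 contain the proofs. The central step follows the pattern of identifiability proofs in algebraic geometry [7]: two decompositions of generic data have the same tangent space by Terracini's lemma, and the tangent space determines the nodes. Lemmas 2.9 and 2.8 are versions of these two facts with constants independent of $M$.

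### 1.2 Notation

We replace a node $t$ by $x=nt\in\mathbb T_n^d=(\mathbb R/n\mathbb Z)^d$ and write $|x|$ for its distance from the origin. This torus is tiled by $n^d$ half-open unit cubes $Q$, called *cells*.

The space $\mathcal P_\beta\subset L^2(\mathbb T_n^d)$ consists of the real trigonometric polynomials with frequencies $\xi\in n^{-1}\mathbb Z^d$, $|\xi|\le\beta$. Its dimension is $(\omega_d\beta^d+o(1))n^d$, where $\omega_d$ is the volume of the unit ball. We denote the ideal low pass filter onto $\mathcal P_\beta$ by $P_\beta$ and put $k_x^\beta=P_\beta\delta_x$. With $\partial_0$ the identity, $k^\beta_{x,s}\in\mathcal P_\beta$ represents the functional $f\mapsto\partial_sf(x)$ for $s=0,\dots,d$. A *double zero* is a point where all these functionals vanish.

The orthogonal projection onto a subspace $V$ is $\Pi_V$. The symbol $\|\cdot\|$ stands for the $L^2$, Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. Constants $c,C>0$ may depend on the model and on bandwidths that have been fixed, but never on $n$ or the noise level. Subscripts indicate further dependencies. We always assume that $n$ is large.

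## 2 Main results

### 2.1 The critical density

Fix a density $\rho>0$ and put $M=\lfloor\rho n^d\rfloor$ and $m=(d+1)M$. Let $\mu=\sum_{j\le M}\alpha_j\delta_{x_j}$ have sources $\theta_j=(\alpha_j,x_j)$ and node set $Y$. All nodes and weights are independent. The nodes are uniform on $\mathbb T_n^d$, and the weights have a density $p$ supported in $[a,b]\subset(0,\infty)$. We assume that $p$ is absolutely continuous on $\mathbb R$ with $\int p'^2/p<\infty$, although the positive results only use that $p$ is bounded. The parameter count corresponds to the density
$$\rho_*=\frac{\omega_d}{d+1}.$$

Let $\mathcal M$ be the set of measures given by a list of at most $M$ sources with weights in $[a,b]$ and arbitrary, possibly repeated nodes. A *matching* of $\mu$ with such a list assigns distinct members $\theta_j'=(\alpha_j',x_j')$ of the list to some of the indices $j$. The error of an index without a partner is taken to be infinite.

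**Definition 2.1** (Global condition). SR is *globally well-conditioned at density $\rho$* if for every $\varepsilon>0$ there are $K,\Delta_0,n_0>0$ such that the following holds with probability at least $1-\varepsilon$ whenever $n\ge n_0$. Every $\mu'\in\mathcal M$ with
$$\Delta:=n^{-d/2}\|P_1(\mu-\mu')\|\le\Delta_0$$
admits a matching with $|\theta_j-\theta_j'|\le K\Delta$ for at least $(1-\varepsilon)M$ indices.

Some exceptional sources must be allowed, because a proportion of order $r^d$ of them has a neighbour within distance $r$.

**Theorem 2.2** (Global stability). *Let $d\ge1$. Then SR is globally well-conditioned at density $\rho$ if and only if $\rho<\rho_*$.*

*Proof.* See Subsection 2.3. ∎

For the statistical statements the data are
$$w=P_1\mu+\delta Z,$$
where $Z$ is a standard Gaussian vector in $\mathcal P_1$, independent of $\mu$. The noise in each Fourier coefficient is of order $\delta\sqrt M$, so a fixed $\delta$ means a fixed signal-to-noise ratio.

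Let $G_\beta:\mathbb R^m\to\mathcal P_\beta$ have the columns $k^\beta_{x_j,s}$. Up to scaling, $G_1$ is the partially confluent Vandermonde matrix of [13]. Let $D_\alpha$ be block diagonal with blocks $D_j=\operatorname{diag}(1,\alpha_j,\dots,\alpha_j)$. The Fisher information matrix is then $J=\delta^{-2}D_\alpha G_1^*G_1D_\alpha$. For $\rho<\rho_*$ it is almost surely invertible by Lemma 2.6. Given $\mu$, the vector
$$\zeta=(\zeta_j)_{j\le M}=\delta D_\alpha^{-1}(G_1^*G_1)^{-1}G_1^*Z$$
is centred Gaussian, and its covariance is exactly the CR lower bound $J^{-1}$.

**Theorem 2.3** (The CR bound is attained). *Let $\rho<\rho_*$ and $\varepsilon>0$. There are $\delta_0,n_0>0$ and an estimator with the following properties for all $0<\delta\le\delta_0$ and $n\ge n_0$. It computes a list of at most $M$ sources from $w$ in $C_{\varepsilon,\delta}\,n^{3d}$ operations. With probability at least $1-\varepsilon$, this list admits a matching such that*
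$$|\hat\theta_j-\theta_j-\zeta_j|\le\varepsilon\delta\qquad\text{for at least }(1-\varepsilon)M\text{ indices}.$$

*Proof.* See Subsection 2.4. ∎

The diagonal blocks of $J^{-1}$ are bounded below by $c\delta^2$, so the remainder $\varepsilon\delta$ is small compared with the CR standard deviation in every direction. The estimator knows $M,a,b$ and $\delta$. Operations are real arithmetic operations and evaluations of fixed smooth functions. The constant $C_{\varepsilon,\delta}$ is very large, and we make no claim of practicality.

**Theorem 2.4** (Converse). *Let $\rho\ge\rho_*$ and $K,\varepsilon>0$. There are $\delta_0,n_0>0$ such that for $0<\delta\le\delta_0$ and $n\ge n_0$, every estimator $\hat Y(w)$ consisting of at most $M$ points satisfies*
$$\mathbb E\,\#\{j:\operatorname{dist}(x_j,\hat Y)\le K\delta\}\le\varepsilon M.$$

*Proof.* See Subsection 2.5. ∎

In the plane $\rho_*=\pi/3\approx1.05$, whereas a set obeying the Rayleigh criterion has density at most $0.78$. At density $\rho_*$, the proportion of sources with a neighbour closer than the Rayleigh limit is about $1-\exp(-1.22^2\pi\rho_*)>0.99$. For numerical aperture 1.4 and wavelength 670 nm, $\rho_*$ amounts to about 18 emitters per square micrometre.

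### 2.2 Dual functions

Writing $f\in\mathcal P_2$ as its convolution with a periodised Schwartz function gives the Plancherel-Pólya inequality
$$\sum_Q\sup_Q|\partial^\kappa f|^q\le C_\kappa\|f\|_{L^q}^q,\qquad q=1,2,\tag{1}$$
for every multi-index $\kappa$. In particular $\|\partial^\kappa f\|_\infty\le C_\kappa\|f\|$. By duality, arbitrary points $y_i$ and $\beta\le1$ satisfy
$$\Big\|\sum_ic_i\,\partial^\kappa k^\beta_{y_i}\Big\|^2\le C_\kappa\sum_Q\Big(\sum_{y_i\in Q}|c_i|\Big)^2.\tag{2}$$

A list with $N_Q$ nodes in the cell $Q$ is *$\Gamma$-spread* if $\sum_QN_Q^2\le\Gamma n^d$. Any $L$ cells then contain at most $(\Gamma Ln^d)^{1/2}$ of its nodes. The events that two given nodes of $\mu$ share a cell are pairwise independent. By Chebyshev's inequality, $\mu$ is therefore $(\rho+\rho^2+1)$-spread with probability tending to one.

We argue along sequences $n\to\infty$. For quantities indexed by the sources, **the symbols $O_P$ and $o_P$ refer to an independent, uniformly chosen index $j$**. Thus $X_j=O_P(\Delta)$ means $\lim_{K\to\infty}\limsup_n\mathbb P(|X_j|>K\Delta)=0$.

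Put $v(z)=(1+|z|)^{-d-1}$ and $v_j=v(\cdot-x_j)$. For every positive measure $\nu$, Young's inequality on the cells gives
$$\sum_j\int v_j\,d\nu\le C\Big(\sum_QN_Q^2\Big)^{1/2}\Big(\sum_Q\nu(Q)^2\Big)^{1/2}.\tag{3}$$
In particular $\int v_j|U|=O_P(n^{-d/2}\|U\|)$ for any random function $U$, however it depends on $\mu$.

Until the end of Subsection 2.4 we assume $\rho<\rho_*$ and fix $\beta_0,\tau>0$ with
$$(d+1)\rho<\omega_d\beta_0^d,\qquad\beta_1:=\beta_0+2\tau<1.$$
The spare bandwidth will be spent on multipliers. This device and the dimension counts below are classical in interpolation theory, cf. [15, 18].

Take a nonzero even Schwartz function whose Fourier transform is nonnegative and supported in the ball of radius $\tau$. Periodising and normalising it gives a *window* $\chi\in\mathcal P_\tau$ with
$$\chi(0)=1,\qquad\nabla\chi(0)=0,\qquad|\chi|\le1,\qquad|\partial^\kappa\chi|\le C_\kappa v.$$
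We write $\chi_x=\chi(\cdot-x)$. For a finite set $E$ let $\mathcal N_E=\{g\in\mathcal P_\tau:g|_E=0\}$ and $g_x^E=\Pi_{\mathcal N_E}\chi_x$. Note that $\|g_x^E\|\le C$.

**Lemma 2.5** (Annihilating few points). *For every finite set $E$,*
$$\sum_Q\sup_{x\in Q}\|g_x^E-\chi_x\|^2\le C|E|.$$
*Hence $g_x^E(x)\ge1/2$ outside at most $C|E|$ cells. If $E$ is any random set with $|E|=o_P(n^d)$, then $\|g^E_{x_j}-\chi_{x_j}\|=o_P(1)$.*

*Proof.* The complement of $\mathcal N_E$ in $\mathcal P_\tau$ has an orthonormal basis $(u_i)$ with at most $|E|$ elements. We have $\|g_x^E-\chi_x\|^2=\sum_i(\chi*u_i)(x)^2$ and $\|\chi*u_i\|\le C$, so (1) gives the estimate. The other claims follow from Markov's inequality, from (1), and from the fact that $\mu$ is spread. ∎

A *dual function* for $(j,s)$ is a function $f$ such that $\partial_{s'}f(x_i)$ equals one for $(i,s')=(j,s)$ and zero otherwise. If $G_\beta$ is injective, the dual functions of least norm in $\mathcal P_\beta$ are the columns $f^\beta_{j,s}$ of $G_\beta(G_\beta^*G_\beta)^{-1}$. We abbreviate $f_{j,s}=f^{\beta_0}_{j,s}$ and $A_j=\max_s\|f_{j,s}\|$.

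**Lemma 2.6.** *Almost surely $G_\beta$ is injective for all $\beta\ge\beta_0$, and $A_j=O_P(1)$.*

*Proof.* By symmetry it suffices to construct dual functions for $j=1$. Choose $\beta'<\beta_0$ with $(d+1)\rho<\omega_d\beta'^d$. Let $W\subset\mathcal P_{\beta'}$ consist of the functions with double zeros at $x_2,\dots,x_M$, and put $B(x)=\|\Pi_Wk_x^{\beta'}\|^2$. Then $B\in\mathcal P_2$, $0\le B\le C$, and $\int B=\dim W\ge2c_0n^d$ for some $c_0>0$.

Fix $\Omega=[0,L]^d$ and let $F=\int_\Omega B$. Translation invariance gives $\mathbb EF\ge2c_0L^d$. Omitting the conditions at $x_i$ increases $B$ by a nonnegative function of integral at most $d+1$. The resulting value $F_i$ therefore satisfies $0\le F_i-F\le d+1$, and translation invariance gives $\mathbb E(F_i-F)\le(d+1)L^dn^{-d}$. By the Efron-Stein inequality [3, Thm. 3.1],
$$\operatorname{Var}F\le\sum_i\mathbb E(F_i-F)^2\le CL^d,\qquad\text{so}\qquad\mathbb P(F<c_0L^d)\le CL^{-d}.$$

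Consider all functions $B$ on $\mathbb R^d$ with spectrum in the closed ball of radius 2, values in $[0,C]$ and $\int_\Omega B\ge c_0L^d$. They are nonzero and real analytic, and by Bernstein's inequality they form a compact family for locally uniform convergence. Hence the measure of $\{x\in\Omega:B(x)\le t\}$ tends to zero with $t$, uniformly over the family. Otherwise a limit function would vanish on a set of positive measure.

Now $B(x_1)$ has the same law as the value of $B$ at an independent uniform point of $\Omega$. Letting $t\to0$ and then $L\to\infty$ shows that $1/B(x_1)$ is tight. Also $B(x_1)>0$ almost surely.

The function $f=\Pi_Wk^{\beta'}_{x_1}/B(x_1)\in W$ has $f(x_1)=1$ and $\|f\|=B(x_1)^{-1/2}$. Put $\xi=\lfloor n(\beta_0-\beta')\rfloor/n$ and $q_s(z)=\sin(2\pi\xi(z-x_1)_s)/(2\pi\xi)$. Then
$$f\cdot\Big(1-\sum_{s=1}^d\partial_sf(x_1)\,q_s\Big),\quad fq_1,\ \dots,\ fq_d$$
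are dual functions in $\mathcal P_{\beta_0}$ with tight norms. ∎

We call $j$ *$A$-good* if $A_j\le A$. Since $\|\nabla f_{j,0}\|_\infty\le CA_j$, an $A$-good node has distance at least $c/A$ from all other nodes. The products $\tilde f_{j,s}=f_{j,s}\chi_{x_j}\in\mathcal P_{\beta_0+\tau}$ are again dual functions, and $|\partial^\kappa\tilde f_{j,s}|\le C_\kappa A_jv_j$.

**Corollary 2.7.** *Let $u\in L^2$, let $T$ be an operator of finite rank on $L^2$, and let $\beta\in[\beta_1,1]$. With sums over all $s$ and all $A$-good $j$,*
$$\sum\langle\tilde f_{j,s},u\rangle^2\le C_A\|u\|^2,\qquad\sum\|T\tilde f_{j,s}\|^2\le C_A\|T\|_F^2,\qquad\sum c_{j,s}^2\le C_A\|G_\beta c\|^2\quad(c\in\mathbb R^m).\tag{4}$$
*Moreover, the singular values $\sigma_i$ of $G_\beta$ satisfy*
$$\lim_{\lambda\to0}\limsup_{n\to\infty}\ n^{-d}\,\mathbb E\sum_{i=1}^m\frac\lambda{\sigma_i^2+\lambda}=0.\tag{5}$$

*Proof.* We have $\langle\tilde f_{j,s},u\rangle^2\le C_A\int v_ju^2$, and the sum of the $v_j$ over the good nodes is at most $C_A$. This proves the first inequality. The second follows by applying it to $T^*u_i$ for an orthonormal basis $(u_i)$, and the third by taking $u=G_\beta c$. The third inequality bounds the sum in (5) by $(d+1)\#\{j:A_j>A\}+C_A\lambda m$, so Lemma 2.6 gives (5). ∎

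Let $V_\beta\subset\mathcal P_\beta$ be the space of functions with double zeros at all nodes of $\mu$. It is the orthogonal complement of the range of $G_\beta$. We show that it has few other approximate common zeros.

**Lemma 2.8** (The tangent space determines the nodes). *Let $V=V_{\beta_1}$. For $\varepsilon,\eta>0$ there is $\sigma>0$ such that the following holds with probability at least $1-\varepsilon$. Outside at most $\varepsilon n^d$ cells, every $x$ with $\operatorname{dist}(x,Y)\ge\eta$ satisfies $\|\Pi_Vk_x^{\beta_1}\|\ge\sigma$.*

*Proof.* Let $E$ be the set of nodes that are not $A$-good. By Lemmas 2.5 and 2.6 we can choose $A$ so that, with probability at least $1-\varepsilon$, we have $g_x^E(x)\ge1/2$ outside $\varepsilon n^d$ cells. Fix such an $x$ with $\operatorname{dist}(x,Y)\ge\eta$ and put $t=\|\Pi_Vk_x^{\beta_1}\|$. Then $|f(x)|\le t\|f\|$ for all $f\in V$.

The function $\phi=(g_x^E)^2$ has double zeros on $E$. Hence
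$$u=\phi-\sum_{j\text{ good}}\sum_s\partial_s\phi(x_j)f_{j,s}\in V.$$
By (1) with $q=1$, the absolute values of the coefficients sum to at most $C_A$. It follows that $|u(x)|\le C_At$.

For each good $j$ there is a frequency $\xi\in n^{-1}\mathbb Z^d$, $|\xi|\le\tau$, such that $q_j(z)=1-\cos(2\pi\xi\cdot(z-x_j))$ satisfies $q_j(x)\ge c_\eta$. Indeed, some coordinate of $x-x_j$ has modulus $h\in[\eta/\sqrt d,n/2]$. We take $\xi$ along that axis, of length the largest multiple of $1/n$ not exceeding $\min(\tau,1/(2h))$.

Since $q_j$ has a double zero at $x_j$, the product $f_{j,s}q_j$ lies in $V$. Thus $|f_{j,s}(x)|\le2At/c_\eta$. Altogether $1/4\le\phi(x)\le C_{A,\eta}\,t$. ∎

### 2.3 Proof of Theorem 2.2

In this subsection $P=P_{\beta_1}$ and $G=G_{\beta_1}$, and $G'$ is the corresponding matrix for the nodes of $\mu'$. The following lemma is proved by a covering argument in the spirit of Yomdin's quantitative Sard theorem [22].

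**Lemma 2.9** (Uniform Terracini lemma). *For $\varepsilon,\sigma,\Gamma>0$ there is $\Delta_0>0$ such that, with probability at least $1-e^{-n^d}$, no $\mu'\in\mathcal M$ has all of the following properties:*

1. *$\mu$ and $\mu'$ are $\Gamma$-spread;*
2. *$\|P(\mu-\mu')\|\le\Delta_0n^{d/2}$;*
3. *the matrix $(G,G')$ has at least $m+\varepsilon n^d$ singular values $\ge\sigma$.*

*Proof.* Here constants may depend on $\varepsilon,\sigma,\Gamma$. Fix the number $M'\le M$ of sources of $\mu'$. We regard $\vartheta=(\theta,\theta')$ as a point of $([a,b]\times[0,n)^d)^{M+M'}\subset\mathbb R^{\bar m}$, where $m\le\bar m\le2m$. Let $S$ be the set of points with properties 1 to 3, and put $\Phi(\vartheta)=P(\mu-\mu')$.

On $S$, the derivative $d\Phi=(GD_\alpha,-G'D_{\alpha'})$ has at least $l=\lceil m+\varepsilon n^d\rceil$ singular values $\ge\sigma\min(1,a)$. We may assume $l\le\bar m$, since otherwise $S$ is empty.

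*One refinement.* Let $\mathcal C$ be a dyadic cube of side $r\le1/2$ with $r^2\ge\Delta_0$, and let $\vartheta_0,\vartheta\in S\cap\mathcal C$. Along the segment joining these points, every node stays in its cell. Taylor's formula, (2) and property 1 give
$$\|\Phi(\vartheta)-\Phi(\vartheta_0)-d\Phi(\vartheta_0)(\vartheta-\vartheta_0)\|\le Cr^2n^{d/2}.$$
By property 2 it follows that $\|d\Phi(\vartheta_0)(\vartheta-\vartheta_0)\|\le Cr^2n^{d/2}$. The component of $\vartheta-\vartheta_0$ along the $l$ leading right singular vectors therefore has norm at most $Cr^2\sqrt{\bar m}$. The remaining component has norm at most $r\sqrt{\bar m}$.

Consequently, all dyadic subcubes of side $r^2$ that meet $S$ lie in one ellipsoid with $l$ semi-axes $Cr^2\sqrt{\bar m}$ and $\bar m-l$ semi-axes $Cr\sqrt{\bar m}$. The unit ball of $\mathbb R^{\bar m}$ has volume at most $(2\pi e/\bar m)^{\bar m/2}$. Comparing volumes, the number of these subcubes is at most
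$$C^{\bar m}r^{-(\bar m-l)}\le C^{n^d}r^{-(m-\varepsilon n^d)}.$$

*Iteration.* Put $r_i=2^{-2^i}$ and $\Delta_0=r_I$, with $I$ to be chosen. We refine at the scales $r_0,\dots,r_{I-1}$, whose product is $2r_I$. Within each dyadic cube of side $1/2$, the set $S$ thus meets at most $C^{In^d}r_I^{-(m-\varepsilon n^d)}$ cubes of side $r_I$.

There are at most $(Cn^d)^M$ initial cubes for $\theta$. Since $S$ is invariant under relabelling the sources of $\mu'$, the initial cubes for $\theta'$ need only be counted up to relabelling. This leaves at most $\binom{\lceil Cn^d\rceil+M'}{M'}\le C^{n^d}$ of them.

Finally, the random vector $\theta$ lies in a given cube of side $r_I$ with probability at most $(Cr_I^{d+1}n^{-d})^M$. Multiplying these bounds, it lies in the projection of $S$ with probability at most
$$\big(C^{I+1}\,2^{-\varepsilon2^I}\big)^{n^d}.$$
We choose $I$ so large that the base is at most $e^{-2}$ and sum over $M'$. ∎

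**Proposition 2.10.** *Let $\mu'\in\mathcal M$ be random and depend on $\mu$ in any way. Put $U=P(\mu-\mu')$ and suppose that $\Delta=n^{-d/2}\|U\|$ tends to zero in probability. Then $\int v_j\,d\mu'=O_P(1)$, and there is a matching with $|\theta_j-\theta_j'|=O_P(\Delta)$.*

*Proof.* **Step 1: $\mu'$ is spread.** The kernel $\chi^2\in\mathcal P_{\beta_1}$ is nonnegative, is bounded below on a fixed ball, and has bounded $L^1$ norm. Hence
$$\sum_Q\mu'(Q)^2\le C\|\chi^2*\mu'\|^2\le C\|P\mu'\|^2\le C(\|P\mu\|+\|U\|)^2.$$
By (2), this is at most $Cn^d$ with probability tending to one. As all weights are at least $a$, both measures are then $\Gamma$-spread for a fixed $\Gamma$. The first claim follows from (3).

**Step 2: nearly all nodes of $\mu'$ are close to $Y$.** Fix $\varepsilon,\eta>0$ and take $\sigma$ from Lemma 2.8. Suppose that more than $2\varepsilon n^d$ cells contain a node of $\mu'$ at distance at least $\eta$ from $Y$. On the event of that lemma, we can pick $L\ge\varepsilon n^d$ nodes $x'$ of $\mu'$ in distinct cells with $\|\Pi_Vk_{x'}^{\beta_1}\|\ge\sigma$.

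The columns $k^{\beta_1}_{x'}$ form a submatrix $H$ of $G'$. We have $\|H\|\le C$ by (2), and $\|\Pi_VH\|_F^2\ge\sigma^2L$. Thus $\Pi_VH$ has at least $c\sigma^2L\ge2\varepsilon_1n^d$ singular values $\ge\sigma/2$, where $\varepsilon_1=c\sigma^2\varepsilon/2$.

Choose $A$ so that, with probability at least $1-\varepsilon$, at least $m-\varepsilon_1n^d$ columns of $G$ belong to $A$-good sources. Let $y$ be a vector supported on these columns. Let $y'$ lie in the span of the right singular vectors of $\Pi_VH$ just found, and put $u=Gy+Hy'$. Since $\Pi_VG=0$, we obtain with (4) that
$$\|y'\|\le\frac2\sigma\|u\|,\qquad\|y\|\le C_A\|Gy\|\le C_A(\|u\|+C\|y'\|).$$
So $(G,G')$ is bounded below, by a constant independent of $n$, on a space of dimension at least $m+\varepsilon_1n^d$. Lemma 2.9 shows that our supposition has probability at most $2\varepsilon+o(1)$.

Since $\mu'$ is spread and $\varepsilon$ is arbitrary, only $o_P(n^d)$ nodes of $\mu'$ have distance at least $\eta$ from $Y$. This remains true for a sequence $\eta=\eta_n$ that tends to zero slowly enough.

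**Step 3: the matching.** Let $E$ be the set of these distant nodes and put $F_j=\tilde f_{j,0}\,g^E_{x_j}\in\mathcal P_{\beta_1}$. By Lemma 2.5 and (3),
$$\int F_j\,d\mu'=\int F_j\,d\mu-\langle F_j,U\rangle=\alpha_j+o_P(1).$$
If no node of $\mu'$ lies within $\eta_n$ of $x_j$, then every node of $\mu'$ lies within $\eta_n$ of a zero of $F_j$. In that case the left side is at most $CA_j\eta_n\int v_j\,d\mu'=o_P(1)$. Since $\alpha_j\ge a$, this happens for only $o_P(M)$ indices.

Moreover, only $o_P(M)$ nodes of $\mu$ have another node of $\mu$ within $2\eta_n$. We thus obtain a matching of all but $o_P(M)$ sources with $|x_j-x_j'|\le\eta_n$.

**Step 4: the linear rate.** Fix $A$ and let $\mathcal J$ be the set of matched $A$-good indices. Now let $E$ consist of the nodes of those sources of $\mu'$ that are not partners of $\mathcal J$. As $\mu'$ has at most $M$ sources, $|E|\le M-|\mathcal J|$.

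For $g\in\mathcal N_E$ and $i\in\mathcal J$ put
$$c_i=\big(\alpha_ig(x_i)-\alpha_i'g(x_i'),\ \ \alpha_i'g(x_i')(x_i-x_i')\big)\in\mathbb R^{d+1}.$$
For $j\in\mathcal J$ we have $\tilde f_{j,s}g\in\mathcal P_{\beta_1}$. Expanding $\tilde f_{j,s}$ to first order at each $x_i$ gives
$$\langle\tilde f_{j,s},gU\rangle=\int\tilde f_{j,s}\,g\,d(\mu-\mu')=c_{j,s}+O\Big(A\eta_n\sum_{i\in\mathcal J}v_j(x_i)|c_i|\Big).$$
The symmetric matrix $(v_j(x_i))_{i,j\in\mathcal J}$ has row sums at most $C_A$. Together with (4), this yields $\|c\|\le C_A\|gU\|+C_A\eta_n\|c\|$. Hence $\|c\|^2\le C_A\|gU\|^2$ for large $n$.

We sum this inequality over an orthonormal basis $(g_l)$ of $\mathcal N_E$. The map $\Psi(x)=(g_l(x))_l$ lists the coordinates of $\Pi_{\mathcal N_E}k_x^\tau$, so it is bounded by $C$ and $C$-Lipschitz. We obtain
$$\sum_{j\in\mathcal J}\Big(|\alpha_j\Psi(x_j)-\alpha_j'\Psi(x_j')|^2+a^2|\Psi(x_j')|^2|x_j-x_j'|^2\Big)\le C_A\Delta^2n^d.$$

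By Lemma 2.5, $|\Psi(x)|\ge g_x^E(x)/\|g_x^E\|\ge c$ outside $C|E|$ cells. Those cells contain at most $C(|E|n^d)^{1/2}$ nodes of $\mu'$. For all other $j\in\mathcal J$, the second term of the sum controls $|x_j-x_j'|^2$. The first then controls $|\alpha_j-\alpha_j'|^2$, because $\Psi$ is Lipschitz. Summing over these indices,
$$\sum|\theta_j-\theta_j'|^2\le C_A\Delta^2n^d.$$
By Lemma 2.6, the proportion of omitted indices tends to zero in probability when first $n$ and then $A$ tends to infinity. Markov's inequality completes the proof. ∎

*Proof of Theorem 2.2.* Let $\rho<\rho_*$ and suppose that Definition 2.1 fails for some $\varepsilon$. Then there are $n_l\to\infty$ such that, with probability above $\varepsilon$, some $\mu'$ violates it with $K=l$ and $\Delta_0=1/l$. The violating pairs form a Borel set, so $\mu'$ can be selected measurably. We put $\mu'=\mu$ when there is no violation.

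For every matching, the expected proportion of indices with error above $l\,n^{-d/2}\|P_1(\mu-\mu')\|$ is now at least $\varepsilon^2$. Since $\|P(\mu-\mu')\|\le\|P_1(\mu-\mu')\|$, this contradicts Proposition 2.10.

Conversely, a minimiser of $\|w-P_1\mu'\|$ over $\mathcal M$ satisfies $\|P_1(\mu-\mu')\|\le2\delta\|Z\|\le C\delta n^{d/2}$ with probability tending to one. If SR is globally well-conditioned, this estimator locates a fixed proportion of the nodes within $O(\delta)$. Theorem 2.4 excludes this for $\rho\ge\rho_*$. ∎

### 2.4 Proof of Theorem 2.3

By Proposition 2.10, any approximate least squares solution is a good starting point. We find one by a block decomposition, as in geometric approximation schemes [12]. We then apply a localised form of Le Cam's one-step correction [19, Sec. 5.7].

The estimator has two parameters $\beta\in[\beta_1,1)$ and $\lambda>0$, which are chosen at the end. Put $\bar\tau=(1-\beta)/3$ and $\beta_2=\beta+2\bar\tau<1$. Let $\bar\chi$ be a window of bandwidth $\bar\tau$, to which Lemma 2.5 applies as well.

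**Lemma 2.11** (Approximate least squares). *For $\delta\le1$ one can compute, in $C_{\beta,\delta}\,n^{3d}$ operations, a measure $\mu'\in\mathcal M$ whose residual $w'=P_{\beta_2}(w-\mu')$ satisfies $\mathbb E\|w'\|^2\le C_\beta\delta^2n^d$.*

*Proof.* Let $\Lambda$ be a smooth even Fourier multiplier with values in $[0,1]$, equal to one for $|\xi|\le\beta_2$ and to zero for $|\xi|\ge1$. Its kernel is bounded by $Cv$.

Put $R=\lceil\delta^{-2}\rceil$. A *candidate* is an element of $\mathcal M$ with at most $R$ sources per cell, nodes in $R^{-1}\mathbb Z^d$, and weights in a fixed finite $1/R$-net of $[a,b]$. Deleting the surplus sources of $\mu$ in each cell and rounding the others gives a candidate $\mu^\circ$. By (2) and $\mathbb EN_Q^3\le C$,
$$\mathbb E\|\Lambda(\mu-\mu^\circ)\|^2\le C\sum_Q\mathbb E\big(R^{-2}N_Q^2+R^{-1}N_Q^3\big)\le C\delta^2n^d.$$

Partition the torus into boxes $\Omega$ made of cells, with sides between $R^3$ and $2R^3$. If $n<R^3$, use the whole torus as a single box. For a candidate $\nu$ define $\tilde\Lambda\nu=\sum_\Omega\mathbf 1_\Omega\Lambda(\nu|_\Omega)$. For $z\in\Omega$ we have
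$$|\Lambda\nu-\tilde\Lambda\nu|(z)\le\frac{CR}{1+\operatorname{dist}(z,\Omega^c)},$$
and therefore $\|\Lambda\nu-\tilde\Lambda\nu\|^2\le Cn^d/R\le C\delta^2n^d$.

Let $\mu'$ minimise $\|\Lambda w-\tilde\Lambda\nu\|^2$ over all candidates. Comparison with $\mu^\circ$ gives
$$\|w'\|\le\|\Lambda(w-\mu')\|\le\delta\|Z\|+\|\Lambda(\mu-\mu^\circ)\|+C\delta n^{d/2},$$
which is the required estimate.

The objective is a sum over the boxes, and each box allows at most $C_\delta$ choices of $\nu|_\Omega$. The cost of one choice is the integral of a squared trigonometric polynomial over a box and takes $O(n^{2d})$ operations. The boxes interact only through the bound $M$ on the total number of sources. Dynamic programming over the boxes and the number of sources used therefore finds the minimiser. ∎

Let $G'$ be the analogue of $G_\beta$ for this $\mu'$, and define
$$H_\lambda(X)=X(X^*X+\lambda)^{-1}=(XX^*+\lambda)^{-1}X.$$
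Denote the columns of $H_\lambda(G')$ by $h'_{i,s}$ and those of $H_\lambda(G_\beta)$ by $h_{j,s}$. With $D_i'=\operatorname{diag}(1,\alpha_i',\dots,\alpha_i')$, the estimator is
$$\hat\theta_i=\theta_i'+D_i'^{-1}\big(\langle h'_{i,s}\,\bar\chi_{x_i'}^2,\,w'\rangle\big)_{s=0}^d.\tag{6}$$
It takes $O(n^{3d})$ further operations.

*Proof of Theorem 2.3.* Fix $\beta$ and $\lambda$, and consider any sequence with $n\to\infty$ and $\delta\to0$. The function $U=P_{\beta_2}(\mu-\mu')=w'-\delta P_{\beta_2}Z$ has norm $O_P(\delta n^{d/2})$. Proposition 2.10 thus provides a matching with $|\theta_j-\theta_j'|=O_P(\delta)$, and we label the sources of $\mu'$ accordingly.

We compare the test functions in (6) with the dual functions
$$\psi_{j,s}=f^\beta_{j,s}\,\bar\chi_{x_j}^2\in\mathcal P_{\beta_2},$$
which depend on $\mu$ only. Note that $\|\psi_{j,s}\|\le\|f^\beta_{j,s}\|\le A_j$.

**Step 1: linearisation.** We claim that
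$$\big(\langle\psi_{j,s},U\rangle\big)_s=D_j'(\theta_j-\theta_j')+o_P(\delta).\tag{7}$$
Let $E$ consist of the nodes of $\mu'$ that are unmatched or farther than $\delta^{2/3}$ from their partner. Then $|E|=o_P(n^d)$. Form $g^E_x$ with the window $\bar\chi$ and put $F=f^\beta_{j,s}\,\bar\chi_{x_j}\,g^E_{x_j}$.

By Lemma 2.5 and (3), $\langle\psi_{j,s}-F,U\rangle=o_P(\delta)$. Moreover, $(\partial_{s'}F(x_j))_{s'}$ differs from the $s$th unit vector by $o_P(1)$.

Every source of $\mu'$ other than $\theta_j'$ has its node in $E$ or within $\delta^{2/3}$ of a double zero of $F$. These sources contribute at most $CA_j\delta^{4/3}\int v_j\,d\mu'=o_P(\delta)$ to $\langle F,U\rangle=\int F\,d(\mu-\mu')$. What remains is
$$\alpha_jF(x_j)-\alpha_j'F(x_j')=(\alpha_j-\alpha_j')F(x_j)+\alpha_j'\nabla F(x_j)\cdot(x_j-x_j')+O_P(\delta^2),$$
which proves (7).

**Step 2: the computed test functions.** Pad $G'$ with zero columns to the size of $G_\beta$. The matching gives $\|G_\beta-G'\|_F^2=o_P(n^d)$.

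Write $R_X=(XX^*+\lambda)^{-1}$. The resolvent identity gives
$$H_\lambda(X)-H_\lambda(X')=R_X(X-X')(I-X'^*R_{X'}X')-R_XX(X-X')^*R_{X'}X'.$$
Here $\|R_X\|\le\lambda^{-1}$, $\|R_XX\|\le\lambda^{-1/2}$ and $0\preceq X^*R_XX\preceq I$. Hence $H_\lambda$ is $2/\lambda$-Lipschitz in the Frobenius norm, and $\|h'_{j,s}-h_{j,s}\|=o_P(1)$. By (1) and the decay of the window,
$$|\langle h'_{j,s}\bar\chi_{x_j'}^2-\psi_{j,s},w'\rangle|\le C_\beta\big(\|h_{j,s}-f^\beta_{j,s}\|+o_P(1)\big)\int v_j|w'|.$$
Also $\mathbb E\int v_j|w'|\le C_\beta\delta$ by (3) and Lemma 2.11.

We insert this estimate and (7) into (6). Using $\zeta_j=\delta D_j^{-1}(\langle f^1_{j,s},Z\rangle)_s$ and $D_j'=D_j+o_P(1)$, we find
$$|\hat\theta_j-\theta_j-\zeta_j|\le C\delta\sum_s|\langle\psi_{j,s}-f^1_{j,s},Z\rangle|+C_\beta\sum_s\|h_{j,s}-f^\beta_{j,s}\|\int v_j|w'|+o_P(\delta),\tag{8}$$
where the first constant does not depend on $\beta$.

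**Step 3: choice of the parameters.** The least norm dual functions are $f^\beta_{j,s}=\tilde f_{j,s}-\Pi_{V_\beta}\tilde f_{j,s}$, and likewise for $\beta=1$. Since $\psi_{j,s}-f^1_{j,s}\in V_1$ and $V_\beta\subset V_1$,
$$\|\psi_{j,s}-f^1_{j,s}\|^2=\|\psi_{j,s}\|^2-\|f^1_{j,s}\|^2\le\|f^\beta_{j,s}\|^2-\|f^1_{j,s}\|^2=\|(\Pi_{V_1}-\Pi_{V_\beta})\tilde f_{j,s}\|^2.$$
The projection on the right has rank $(\omega_d(1-\beta^d)+o(1))n^d$. By (4) and Lemma 2.6, the left side becomes arbitrarily small in probability when $\beta$ is close to one. As $Z$ is independent of $\mu$, we can fix $\beta$ so that the first term of (8) exceeds $\varepsilon\delta/3$ with probability at most $\varepsilon^2/4$.

Next, since $G_\beta^*\tilde f_{j,s}$ is the unit vector with index $(j,s)$,
$$f^\beta_{j,s}-h_{j,s}=T\tilde f_{j,s},\qquad T=G_\beta\big((G_\beta^*G_\beta)^{-1}-(G_\beta^*G_\beta+\lambda)^{-1}\big)G_\beta^*.$$
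The nonzero eigenvalues of $T$ are $\lambda/(\sigma_i^2+\lambda)$. By (4), (5) and Lemma 2.6, we can fix $\lambda$ so that the second term of (8) also exceeds $\varepsilon\delta/3$ with probability at most $\varepsilon^2/4$.

Neither choice depends on the sequence. Hence there are $\delta_0,n_0$ such that, for $\delta\le\delta_0$ and $n\ge n_0$, the expected proportion of indices with $|\hat\theta_j-\theta_j-\zeta_j|>\varepsilon\delta$ is at most $\varepsilon^2$. Markov's inequality gives the theorem. ∎

### 2.5 Proof of Theorem 2.4

We reveal approximate nodes to the estimator and integrate by parts along a direction that hardly changes the image, as in the van Trees inequality [11]. Generate the nodes as $x_j=\bar x_j+rW_j$, where the $\bar x_j$ are independent and uniform, the $W_j$ are independent standard Gaussian vectors, and $0<r\le1$. Let $\bar G$ be the analogue of $G_1$ for the nodes $\bar x_j$. By symmetry it suffices to bound $\mathbb P(\operatorname{dist}(x_1,\hat Y)\le K\delta)$.

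**Step 1: an almost invisible direction.** We claim that for every $\eta>0$ there are $\lambda>0$, independent of $n$, and $u=u(\bar x)\in\mathbb R^m$ with $u_{1,1}=1$ and
$$\mathbb E\big(\|\bar Gu\|^2+\lambda\|u\|^2\big)\le\eta^2.\tag{9}$$

Take $\rho_0<\rho_*$ and $M_0=\lfloor\rho_0n^d\rfloor$. Let $G^\circ$ consist of the columns of $\bar G$ for the sources $2,\dots,M_0+1$, and put $k=k^1_{\bar x_1,1}$. Then
$$\min_y\big(\|k+G^\circ y\|^2+\lambda\|y\|^2\big)=\langle k,\lambda(G^\circ G^{\circ*}+\lambda)^{-1}k\rangle.$$
The vector $k$ is independent of $G^\circ$, and $\mathbb E\,kk^*\preceq4\pi^2n^{-d}I$. The expected minimum is therefore at most
$$4\pi^2n^{-d}\Big(\dim\mathcal P_1-(d+1)M_0+\mathbb E\sum_i\frac\lambda{\sigma_i(G^\circ)^2+\lambda}\Big).$$
By (5) at density $\rho_0$, this is arbitrarily small if we first take $\rho_0$ close to $\rho_*$ and then $\lambda$ small. The minimiser $y$, extended by $u_{1,1}=1$ and by zeros, gives (9).

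Given $\bar x$, the mean of $G_1u$ is a Gaussian smoothing of $\bar Gu$. Its variance is at most $Cr^2\|u\|^2$, because the $W_j$ are independent. Thus $\mathbb E\|G_1u\|^2\le\eta^2$ as soon as $Cr^2\le\lambda$.

**Step 2: integration by parts.** Condition on $\bar x$ and regard the $x_j$ as points of $\mathbb R^d$. The vector field
$$\mathcal D=\sum_j\Big(u_{j,0}\frac\partial{\partial\alpha_j}+\sum_{s=1}^d\frac{u_{j,s}}{\alpha_j}\frac\partial{\partial x_{j,s}}\Big)$$
is divergence free, and $\mathcal D(P_1\mu)=G_1u$. Applied to the logarithm of the joint density of $(\theta,w)$, it gives
$$\mathcal S=\frac{\langle G_1u,Z\rangle}\delta+\sum_ju_{j,0}\frac{p'(\alpha_j)}{p(\alpha_j)}-\sum_j\sum_{s=1}^d\frac{u_{j,s}W_{j,s}}{r\alpha_j}.$$
Each of the two sums has centred, uncorrelated terms. Averaging over $\bar x$ as well, we get $\mathbb E|\mathcal S|\le\eta/\delta+C_{\eta,r}$.

Let $R\ge1$. If at most $R$ points of $\hat Y$ lie within distance one of $\bar x_1$, lift them to $\mathbb R^d$ near $\bar x_1$. Let $\mathcal U\subset\mathbb R$ be the union of the closed intervals of radius $K\delta$ about their first coordinates. If there are more than $R$ such points, put $\mathcal U=\emptyset$.

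Let $\phi$ be the length of $\mathcal U\cap(-\infty,x_{1,1}]$. Since $\mathcal U$ depends only on $(w,\bar x)$, we have $0\le\phi\le2RK\delta$ and $\mathcal D\phi=\alpha_1^{-1}\mathbf 1_{\mathcal U}(x_{1,1})$ almost everywhere. The identity $\mathbb E\,\mathcal D\phi=-\mathbb E\,\phi\mathcal S$ yields
$$\mathbb P(x_{1,1}\in\mathcal U)\le2bRK(\eta+C_{\eta,r}\delta).$$

**Step 3: conclusion.** At most $CM/R$ cells contain a point that has more than $R$ points of $\hat Y$ within distance one. By symmetry and the Cauchy-Schwarz inequality, $\bar x_1$ lies in such a cell with probability at most $CR^{-1/2}$. Moreover $\mathbb P(r|W_1|>1/2)\le4dr^2$. For $K\delta\le1/2$ we conclude that
$$\mathbb P(\operatorname{dist}(x_1,\hat Y)\le K\delta)\le CR^{-1/2}+4dr^2+2bRK(\eta+C_{\eta,r}\delta).$$
Choosing $R$, $\eta$, $r$ and $\delta_0$ in this order makes the right side at most $\varepsilon$. ∎
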